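\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Higher-order wavelet-based neural approximation\\ with rough activation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study approximation in $L^2(\RR^d)$ by shallow networks built from dilations and translations of one activation function $\sigma$. We prove that $N$ nodes attain the $N$-term wavelet rate $N^{-s/d}$ on the Besov space $\dot B^s_{\tau,\tau}$, $1/\tau=s/d+1/2$, if $\sigma$ is nondegenerate and localized and the decreasing rearrangement of its local Fourier norms is $O(j^{-s/d})$. No differentiability is required, and the exponent in the Fourier condition is sharp. The case $s=d/2$ extends a theorem of Hur, Lim and Lim, and under their hypotheses we obtain all rates up to $N^{-1/2-2/d}$. Furthermore, for every $\sigma\in L^2$ and $s>d/2$, we show that the Besov estimate holds if and only if a single Gaussian is approximated at the same rate. For radial quadratic $\mathrm{ReLU}^\kappa$ networks, this gives all rates up to $N^{-\kappa-1}$ in every dimension.
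\end{abstract}

\section{Introduction}

Neural networks with one hidden layer are dense in the usual function spaces under very weak assumptions on the activation function \cite{Cybenko,PS}. Density does not tell us how many nodes are needed for a given accuracy. The answer depends on both the target and the activation, and the known quantitative results ask much more of the activation than the density theorems do.

Wavelet theory is well suited to this question when the network has the form
\begin{equation}\label{eq:net}
\Psi(x)=\sum_{n=1}^N\alpha_n\,\sigma(\gamma_nx+\theta_n),\qquad \alpha_n\in\RR,\quad\gamma_n\in\RR\setminus\{0\},\quad\theta_n\in\RR^d,
\end{equation}
with $\sigma:\RR^d\to\RR$. Shaham, Cloninger and Coifman \cite{SCC} took this approach for a piecewise affine $\sigma$ assembled from ReLU units, and Frischauf, Scherzer and Shi \cite{FSS} for smooth radial quadratic activations. Hur, Lim and Lim \cite[Theorem 1.1]{HLL} treated every even, twice differentiable $\sigma$ with $\int\sigma=1$ such that, for some $\epsilon>0$,
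\begin{equation}\label{eq:HLL}
|\nabla^j\sigma(x)|\le C(1+|x|)^{-d-d\epsilon-j},\qquad j=0,1,2.
\end{equation}
They obtained the rate $N^{-1/2}$ on the space $\cL_1$ of absolutely summable expansions in a wavelet system generated by $\sigma$. This space changes with $\sigma$, and the rate does not improve for smoother targets. Their bound for non-smooth activations \cite[Section 4]{HLL} has an additional term that does not tend to zero with $N$.

Higher rates are known from nonlinear approximation theory, where the benchmark is the rate $N^{-s/d}$ that $N$ orthonormal wavelets achieve on a Besov space of smoothness $s$ \cite{DeVore}. The work closest to ours is that of Kyriazis and Petrushev \cite{KP1,KP2}; see also \cite{BN}. They reach this benchmark with the networks \eqref{eq:net} for general decaying $\sigma$ having more than $s$ continuous derivatives. Other results use special structure, such as refinability \cite{DJP}, a fundamental solution \cite{DR}, or a particular family of kernels \cite{HR,HL}. Rates beyond $N^{-1/2}$ are also known on convex hulls of compact dictionaries \cite{Makovoz,SX} and on periodic convolution classes \cite{DH}. For the different architecture of $\mathrm{ReLU}^k$ ridge networks, sharp algebraic rates on critical Besov classes were recently found in \cite{Wang}. To our knowledge, no higher-order Besov estimate has been available for general rough $\sigma$.

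We now state our main result. Let $Q=[0,1)^d$. For $g\in L^2(\RR^d)$, put $a_m(g)=\|\wh g\|_{L^2(m+Q)}$, $m\in\ZZ^d$, and let $a_j^*(g)$ be the $j$-th largest of these numbers. Let $\cS_0$ be the set of Schwartz functions $\eta$ with $\wh\eta\in C_c^\infty(\RR^d\setminus\{0\})$. Throughout the paper, the parameters $s>0$, $r$ and $\tau$ are related by
\[
r=\frac sd,\qquad \frac1\tau=r+\frac12 .
\]
The Besov space $\cB^s=L^2\cap\dot B^s_{\tau,\tau}$ and the space $\cL_\tau$ are defined in Section~\ref{sub:wavelets}.

\begin{theorem}\label{thm:main}
Let $s>0$, and let $\sigma\in L^1(\RR^d)\cap L^2(\RR^d)$ satisfy
\begin{itemize}
\item[\rm(H1)] $\wh\sigma$ does not vanish identically on any line through the origin.
\end{itemize}
If $s>d/2$, assume in addition that
\begin{itemize}
\item[\rm(H2)] $\sum_{m\in\ZZ^d}\|\eta*\sigma\|_{L^1(m+Q)}^\tau<\infty$ for every $\eta\in\cS_0$;
\item[\rm(H3)] $a_j^*(\sigma)=O(j^{-s/d})$.
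\end{itemize}
Then there is $C=C(\sigma,s,d)$ such that, for every $f\in\cB^s$ and $N\in\NN$, some network \eqref{eq:net} with $N$ nodes satisfies
\begin{equation}\label{eq:main}
\|f-\Psi\|_{L^2}\le C\,\|f\|_{\cB^s}\,(N+1)^{-s/d}.
\end{equation}
For $s\ge d/2$, the same holds with $\cB^s+\cL_\tau$ in place of $\cB^s$.
\end{theorem}

Condition (H1) holds whenever $\int\sigma\ne0$. Condition (H2) holds if $\sigma$ has compact support or is $O(|x|^{-M})$ at infinity for some $M>s+d/2$. Condition (H3) limits how many frequencies carry a given amount of energy, but not where they lie, so it does not imply any Sobolev smoothness.

For $s=d/2$, Theorem~\ref{thm:main} contains \cite[Theorem 1.1]{HLL} up to the value of the constant. It removes the smoothness, symmetry and pointwise decay assumptions, and it adds a target space that does not depend on $\sigma$. This case needs only classical tools, and our main contribution is the range $s>d/2$. The activations of \cite{HLL} are covered for all $s\le d/2+2$, whereas two derivatives allow at most $s<2$ in \cite{KP1}. The ReLU activation of \cite{SCC} is covered for all $s\le d+1$. Some oscillatory activations that belong to no Sobolev space $H^t$, $t>0$, are covered for every $s$. Unlike \cite{KP1}, we measure errors in $L^2$ only.

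We also give an exact criterion. For any $\sigma\in L^2$ and $s>d/2$, the estimate \eqref{eq:main} holds on $\cB^s$ if and only if the Gaussian is approximated at the rate $N^{-s/d}$ (Theorem~\ref{thm:test}). From this we deduce that $(1-|x|^2)_+^\kappa$ is admissible for all $s\le d(\kappa+1)$, and the indicator function of a ball exactly for $s\le d$ (Theorem~\ref{thm:radial}). Finally, we show that the exponents in \eqref{eq:main}, in (H3) and, for $d\ge2$, in (H2) cannot be improved (Theorem~\ref{thm:sharp}).

Section~\ref{sec:pre} fixes the networks and function spaces. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and gives examples. Section~\ref{sec:general} contains the criterion, the radial case and the lower bounds, and Section~\ref{sec:conc} lists some remaining questions. Two auxiliary facts are proved in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Neural networks}

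Activations and targets are real-valued, while auxiliary functions may be complex-valued. We write $\|\cdot\|$ for the $L^2$ norm, $\cS$ for the Schwartz space, and $\wh g(\xi)=\int g(x)e^{-2\pi ix\cdot\xi}dx$. Positive constants $c,C$ may change from line to line and never depend on $N$.

\begin{definition}
For $\sigma\in L^2(\RR^d)$, let $\Sigma_N$ be the set of networks \eqref{eq:net}, called W$\vec B$-Nets in \cite{HLL}, and let $\Sigma_0=\{0\}$. Set
\[
E_N(f)=E_N(f;\sigma)=\inf_{\Psi\in\Sigma_N}\|f-\Psi\|,\qquad \|f\|_{\cA^r}=\sup_{N\ge0}\,(N+1)^rE_N(f),
\]
and let $\cA^r$ consist of the $f\in L^2$ with $\|f\|_{\cA^r}<\infty$.
\end{definition}

Thus \eqref{eq:main} amounts to $\|f\|_{\cA^r}\le C\|f\|_{\cB^s}$. The unitary operators
\[
U_{\gamma,\theta}\,g=|\gamma|^{d/2}g(\gamma\,\cdot+\theta),\qquad \gamma\ne0,\quad\theta\in\RR^d,
\]
preserve $\Sigma_N$ and hence $\|\cdot\|_{\cA^r}$. They also preserve the closed convex hull $\cK$ of $\{\pm U_{\gamma,\theta}\sigma\}$ in $L^2$. For this set, Maurey's lemma reads as follows.

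\begin{theorem}[\cite{Pisier}]\label{thm:maurey}
If $f\in M\cK$, then $E_N(f)\le M\|\sigma\|N^{-1/2}$ for all $N\ge1$.
\end{theorem}

\subsection{Wavelet expansions and Besov spaces}\label{sub:wavelets}

We fix Meyer's wavelets \cite{Meyer}. These are real functions $\varphi^e\in\cS_0$, $1\le e<2^d$, such that
\[
\varphi_\lambda=U_{2^k,-m}\,\varphi^e,\qquad \lambda=(e,k,m),\quad k\in\ZZ,\quad m\in\ZZ^d,
\]
form an orthonormal basis of $L^2(\RR^d)$.

\begin{definition}
The space $\cB^s$ consists of the $f\in L^2(\RR^d)$ with
\[
\|f\|_{\cB^s}=\Big(\sum_\lambda|\langle f,\varphi_\lambda\rangle|^\tau\Big)^{1/\tau}<\infty .
\]
For $\tau\le1$, the space $\cL_\tau$ consists of the sums $f=\sum c_{k,b}\psi_{k,b}$ with $c\in\ell^\tau$, where
\[
\psi_{k,b}(x)=2^{k/2}\sigma\big(2^{k/d}(x-b)\big)-2^{k/2-1}\sigma\big(2^{(k-1)/d}(x-b)\big),\qquad k\in\ZZ,\quad b\in2^{-k/d}\ZZ^d,
\]
and $\|f\|_{\cL_\tau}$ is the infimum of $\|c\|_{\ell^\tau}$ over such representations. On $\cB^s+\cL_\tau$ we use the infimum of $\|f_1\|_{\cB^s}+\|f_2\|_{\cL_\tau}$ over $f=f_1+f_2$.
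\end{definition}

The first definition is the standard wavelet description of $L^2\cap\dot B^s_{\tau,\tau}$ (see \cite{DeVore}), and $\cL_1$ is the space used in \cite{HLL}. We will need the inclusion $\cS\subset\cB^s$ in a uniform form.

\begin{lemma}\label{lem:schwartz}
For each $s>0$ there is a continuous seminorm $\|\cdot\|_*$ on $\cS$ such that $\|U_{2^k,\theta}\,g\|_{\cB^s}\le\|g\|_*$ for all $g\in\cS$, $k\in\ZZ$ and $\theta\in\RR^d$.
\end{lemma}

\begin{proof}
Dyadic dilations permute the basis, so it suffices to consider $g(\cdot-y)$. Fix an integer $L>d/\tau$. For $\lambda=(e,k,m)$ and a suitable Schwartz seminorm $C(g)$, we have
\[
|\langle g(\cdot-y),\varphi_\lambda\rangle|\le C(g)\begin{cases}2^{kd/2}(1+|2^ky-m|)^{-L},&k\le0,\\ 2^{-2kL}(1+|y-2^{-k}m|)^{-L},&k>0.\end{cases}
\]
The first bound follows from the decay of $g$ and $\varphi^e$. For the second, write $\varphi^e=\Delta^L\widetilde\varphi$ with $\widetilde\varphi\in\cS_0$ and integrate by parts. The sums over $m$ of the $\tau$-th powers are $O(2^{kd\tau/2})$ and $O(2^{k(d-2L\tau)})$, uniformly in $y$. These are summable over $k\le0$ and $k>0$, respectively.
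\end{proof}

\section{Wavelet-based neural approximation}\label{sec:main}

In this section, we first approximate each Meyer wavelet by networks and then combine the approximants. To express localization, for $0<p\le1$ we use the space $W^p$ of functions with
\[
\|g\|_{W^p}^p=\sum_{m\in\ZZ^d}\|g\|_{L^1(m+Q)}^p<\infty .
\]
This space is complete, $\|\cdot\|_{W^p}^p$ is subadditive, $\cS\subset W^p$, and $\|g\|_{L^1}=\|g\|_{W^1}\le\|g\|_{W^p}$. The convolution of two functions supported in $m+Q$ and $m'+Q$ is supported in $2^d$ such cubes. Hence
\begin{equation}\label{eq:algebra}
\|g*h\|_{W^p}^p\le2^d\|g\|_{W^p}^p\|h\|_{W^p}^p .
\end{equation}

\subsection{Main results}

Theorem~\ref{thm:main} rests on three propositions. The first, a consequence of Wiener's lemma, writes a wavelet as a superposition of nodes at finitely many scales.

\begin{prop}\label{prop:deconv}
Let $0<p\le1$. Suppose that $\sigma\in L^1\cap L^2$ satisfies {\rm(H1)} and that $\eta*\sigma\in W^p$ for all $\eta\in\cS_0$. Then every real $\varphi\in\cS_0$ is a finite sum
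\[
\varphi(x)=\sum_l(\sigma*w_l)(\gamma_lx),\qquad\gamma_l\neq0,
\]
where the $w_l$ are real and smooth, and $\sum_{m\in\ZZ^d}\|w_l\|^p_{C^K(m+[-1,1]^d)}<\infty$ for every $K$.
\end{prop}

The second discretizes a compactly supported superposition.

\begin{prop}\label{prop:lattice}
Let $r>1/2$, let $\sigma\in L^2(\RR^d)$ satisfy $a_j^*(\sigma)=O(j^{-r})$, and let $K\ge2r(d+1)$ be an integer. For every real $u\in C^\infty(\RR^d)$ supported in $[-1,1]^d$ and every $N\ge0$, there is a linear combination $\Psi$ of at most $N$ translates of $\sigma$ with
\[
\|\sigma*u-\Psi\|\le C\|u\|_{C^K}(N+1)^{-r},
\]
where $C$ is independent of $u$ and $N$.
\end{prop}

The third adds up approximants about which nothing is known except their errors.

\begin{prop}\label{prop:sum}
Let $\sigma\in L^2(\RR^d)$ and $r>1/2$. If $\sum_i\|f_i\|_{\cA^r}^\tau<\infty$, then $\sum_if_i$ converges absolutely in $L^2$ and
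\[
\Big\|\sum_if_i\Big\|_{\cA^r}\le C_r\Big(\sum_i\|f_i\|_{\cA^r}^\tau\Big)^{1/\tau}.
\]
\end{prop}

When each $f_i$ is a single node, this is a theorem of DeVore and Temlyakov \cite{DT}. Distributing a budget of nodes among wavelets is an idea of DeVore and Ron \cite{DR}, also used in \cite{HR,Wang}. Adding the resulting errors by the triangle inequality would require $1/\tau=r+1$. We reach $1/\tau=r+1/2$ by making the errors independent and of mean zero.

The propositions are proved in Sections~\ref{sub:deconv}--\ref{sub:sum}. We first give examples of activations that satisfy our hypotheses.

\begin{example}\label{ex:sobolev}
Suppose that $\int_{|\xi|>R}|\wh\sigma|^2=O(R^{-2t})$, as is the case for $\sigma\in H^t$. Discarding the $j$ cubes nearest to the origin gives
\[
j\,a_{2j}^*(\sigma)^2\le\sum_{i>j}a_i^*(\sigma)^2\le Cj^{-2t/d}.
\]
Thus (H3) holds for $s\le t+d/2$.

Now let $\sigma$ be twice differentiable and satisfy \eqref{eq:HLL} and $\int\sigma=1$. Then (H1) holds. Since $\nabla\sigma$ is Lipschitz, the derivatives in \eqref{eq:HLL} are weak derivatives, and $\sigma\in H^2$. For $d/2<s\le d/2+2$ we have $d/\tau\le d+2$, so $\Delta\sigma\in W^\tau$. Every $\eta\in\cS_0$ equals $\Delta\eta_1$ with $\eta_1\in\cS_0$, and $\eta*\sigma=\eta_1*\Delta\sigma\in W^\tau$ by \eqref{eq:algebra}. Therefore \eqref{eq:main} holds for all $s\le d/2+2$.
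\end{example}

\begin{example}\label{ex:relu}
Let $\sigma$ be continuous, compactly supported and piecewise affine on finitely many convex polytopes, with $\int\sigma\ne0$. The ReLU activation of \cite{SCC} is of this kind. Conditions (H1) and (H2) are clear, and Appendix~\ref{app:polytope} gives $a_j^*(\sigma)=O(j^{-1-1/d})$. Hence \eqref{eq:main} holds for all $s\le d+1$.
\end{example}

\begin{example}
Let
\[
\sigma(x)=e^{-\pi|x|^2}\sum_{n\ge1}2^{-n}\cos(2\pi\nu_nx_1),\qquad\nu_n=2^{2^n}.
\]
Then $\wh\sigma$ is a sum of positive Gaussians of height $2^{-n-1}$ centered at $\pm\nu_ne_1$. It follows that $\sigma\notin H^t$ for every $t>0$, while $\sum_ma_m(\sigma)^q<\infty$ for every $q>0$. Thus (H1)--(H3), and hence \eqref{eq:main}, hold for every $s$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:deconv} to each $\varphi^e$ with $p=\min(\tau,1)$. For $p=1$, its localization hypothesis follows from $\sigma\in L^1$.

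\smallskip
\textbf{Case $s\le d/2$.} We have $(\sigma*w_l)(\gamma_l\,\cdot)=|\gamma_l|^{-d/2}\int w_l(y)\,U_{\gamma_l,-y}\sigma\,dy$ with $w_l\in L^1$. Hence there is $M\ge2$ such that all $\varphi_\lambda$ lie in $M\cK$. All $\psi_{k,b}$ lie in $2\cK$. For $s=d/2$ we have $\tau=1$, and Theorem~\ref{thm:maurey} gives the assertion on $\cB^{d/2}+\cL_1$.

For $s<d/2$ we have $1<\tau<2$. Let $f_N$ be the sum of the $N$ largest terms of the expansion $f=\sum c_\lambda\varphi_\lambda$. Every remaining coefficient is at most $N^{-1/\tau}\|f\|_{\cB^s}$ in modulus, so $\|f-f_N\|\le N^{-r}\|f\|_{\cB^s}$. By H\"older's inequality, the coefficients of $f_N$ have $\ell^1$ norm at most $N^{1/2-r}\|f\|_{\cB^s}$. Theorem~\ref{thm:maurey} then gives $E_N(f_N)\le CN^{-r}\|f\|_{\cB^s}$.

\smallskip
\textbf{Case $s>d/2$.} Take a real smooth $\zeta$ supported in $[-1,1]^d$ with $\sum_m\zeta(\cdot-m)=1$. Proposition~\ref{prop:lattice} and translation invariance give
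\[
\big\|\sigma*\big(\zeta(\cdot-m)w_l\big)\big\|_{\cA^r}\le C\|w_l\|_{C^K(m+[-1,1]^d)}.
\]
The right side is in $\ell^\tau(\ZZ^d)$. By Proposition~\ref{prop:sum}, each $\sigma*w_l$, and then each $\varphi^e$, belongs to $\cA^r$. By invariance, $\sup_\lambda\|\varphi_\lambda\|_{\cA^r}<\infty$. We also have $\sup_{k,b}\|\psi_{k,b}\|_{\cA^r}<\infty$, because $\psi_{k,b}\in\Sigma_2$ and $\|\psi_{k,b}\|\le2\|\sigma\|$. Applying Proposition~\ref{prop:sum} to $f=\sum c_\lambda\varphi_\lambda+\sum c_{k,b}\psi_{k,b}$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:deconv}}\label{sub:deconv}

We use a local form of Wiener's lemma. Its extension to $p<1$ goes back to \.Zelazko \cite{Zelazko}, and Appendix~\ref{app:wiener} contains a proof of the version stated here.

\begin{lemma}\label{lem:wiener}
Let $g\in W^p$ and $\wh g(\xi_0)\ne0$. There is an open neighborhood $V$ of $\xi_0$ such that every $h\in\cS$ with $\operatorname{supp}\wh h\subset V$ equals $g*z$ for some $z\in W^p$.
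\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:deconv}]
Let $\xi\in\operatorname{supp}\wh\varphi$. By (H1) and the continuity of $\wh\sigma$, there is $\gamma\ne0$ with $\wh\sigma(\xi/\gamma)\ne0$. Choose $\eta\in\cS_0$ with $\wh\eta(\xi/\gamma)=1$, and let $V$ be given by Lemma~\ref{lem:wiener} for $g=\eta*\sigma$ and $\xi_0=\xi/\gamma$.

Finitely many of the resulting sets $\gamma_lV_l$ cover $\operatorname{supp}\wh\varphi$. A smooth partition of unity gives $\varphi(x)=\sum_lh_l(\gamma_lx)$ with $\wh h_l\in C_c^\infty(V_l)$. Thus $h_l=\sigma*w_l$, where $w_l=\eta_l*z_l$ and $z_l\in W^p$. For any $L>d/p$,
\[
\|w_l\|_{C^K(m+[-1,1]^d)}^p\le C\sum_{m'\in\ZZ^d}(1+|m-m'|)^{-Lp}\,\|z_l\|_{L^1(m'+Q)}^p,
\]
which is summable in $m$. Since $\varphi$ and $\sigma$ are real, we may replace $w_l$ by its real part.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lattice}}

We sample $u$ on a lattice whose dual avoids the frequencies at which $\wh\sigma$ is large. The lattice is found by averaging, in the spirit of the Minkowski--Hlawka theorem and of randomized Frolov cubature \cite{KN}.

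\begin{lemma}\label{lem:average}
Let $R\ge1$ and $A=R(I+B)$, where the entries of the $d\times d$ matrix $B$ are independent and uniform on $[-\frac1{2d},\frac1{2d}]$. There is $C_0=C_0(d)$ such that, for every Borel function $F\ge0$,
\[
\EE\sum_{k\in\ZZ^d\setminus\{0\}}F(Ak)\le C_0R^{-d}\int_{\RR^d}F .
\]
\end{lemma}

\begin{proof}
The operator norm of $B$ is at most $1/2$, so $R|k|/2\le|Ak|\le3R|k|/2$. For $k\ne0$, choose $i$ with $|k_i|$ maximal. Conditionally on all columns of $B$ but the $i$-th, $Ak$ is uniform on a cube of side $R|k_i|/d$. Hence $Ak$ has a density bounded by $C(R|k|)^{-d}$.

At a point $\omega$, only the $k$ with $T/3\le|k|\le T$ contribute, where $T=2|\omega|/R$. There are no such $k\neq0$ if $T<1$, and at most $(3T)^d$ otherwise. The sum of the densities at $\omega$ is therefore at most $C_0R^{-d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
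Normalize $\|u\|_{C^K}=1$, so that $|\wh u(\xi)|\le C(1+|\xi|)^{-K}$. Put $R=N^{1/d}/(4\sqrt d)$. If $R<1$, take $\Psi=0$. Otherwise, with $A$ as in Lemma~\ref{lem:average}, set
\[
\Psi=\frac1{|\det A|}\sum_{y\in A^{-T}\ZZ^d}u(y)\,\sigma(\cdot-y).
\]
A nonzero term has $|A^Ty|\le3R\sqrt d/2$, so there are at most $(3R\sqrt d+1)^d\le N$ terms.

\smallskip
\textbf{Step 1: the aliasing error.} Poisson summation gives $\wh\Psi(\xi)=\wh\sigma(\xi)\sum_k\wh u(\xi-Ak)$. The points $Ak$ are $\frac12$-separated and $K>d$, so $\sum_k|\wh u(\xi-Ak)|\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:alias}
\|\sigma*u-\Psi\|^2\le C\sum_{k\ne0}F(Ak),\qquad F(\omega)=\int\frac{|\wh\sigma(\xi)|^2}{(1+|\xi-\omega|)^K}\,d\xi .
\end{equation}

\textbf{Step 2: an exceptional set.} We claim that for every real $n>0$ there is a Borel set $\Omega$ with
\begin{equation}\label{eq:omega}
|\Omega|\le n,\qquad\int_{\RR^d\setminus\Omega}F\le Cn^{1-2r}.
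\end{equation}
For $l\in\ZZ^d$, let $n_l=\lfloor c_dn(1+|l|)^{-d-1}\rfloor$, where $c_d^{-1}=\sum_l(1+|l|)^{-d-1}$. Let $I_l$ be the set of indices of $n_l$ largest entries of $(a_m(\sigma))_m$. Since $2r>1$,
\[
\sum_{m\notin I_l}a_m(\sigma)^2\le C(n_l+1)^{1-2r}\le Cn^{1-2r}(1+|l|)^{(d+1)(2r-1)}.
\]
Let $\Omega$ be the union of the cubes $m+Q$ such that $m+l\in I_l$ for some $l$. Then $|\Omega|\le\sum_ln_l\le n$. On $m+Q$ we have $F\le C\sum_l(1+|l|)^{-K}a_{m+l}(\sigma)^2$. Therefore
\[
\int_{\RR^d\setminus\Omega}F\le Cn^{1-2r}\sum_l(1+|l|)^{-K+(d+1)(2r-1)},
\]
and the series converges because $K\ge2r(d+1)$.

\smallskip
\textbf{Step 3: the choice of $A$.} Take $n=R^d/(3C_0)$. By Lemma~\ref{lem:average} applied to $\mathbf 1_\Omega$, the probability that $Ak\in\Omega$ for some $k\ne0$ is at most $1/3$. By the same lemma and Markov's inequality,
\[
\sum_{k\ne0}(F\mathbf 1_{\RR^d\setminus\Omega})(Ak)\le3C_0R^{-d}\int_{\RR^d\setminus\Omega}F
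\]
with probability at least $2/3$. Hence some $A$ satisfies this inequality and has $Ak\notin\Omega$ for all $k\ne0$. For this $A$, \eqref{eq:alias} and \eqref{eq:omega} give $\|\sigma*u-\Psi\|^2\le CR^{-2rd}\le C(N+1)^{-2r}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sum}}\label{sub:sum}

We expand each $f_i$ in a telescoping series of networks and sample its terms. This way of removing bias comes from Monte Carlo simulation, where it is due to McLeish \cite{McLeish} and to Rhee and Glynn \cite{RG}.

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Put $b_i=\|f_i\|_{\cA^r}$. We may assume that $b_i>0$ and $\sum_ib_i^\tau=1$. Since $\tau<1$, we have $\sum_i\|f_i\|\le\sum_ib_i\le1$. For $j\ge0$, choose $h_{ij}\in\Sigma_{2^j-1}$ with $\|f_i-h_{ij}\|\le2b_i2^{-jr}$, and set $g_{ij}=h_{i,j+1}-h_{ij}$. Since $h_{i0}=0$,
\[
g_{ij}\in\Sigma_{3\cdot2^j},\qquad\|g_{ij}\|\le4b_i2^{-jr},\qquad\sum_if_i=\sum_{i,j}g_{ij},
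\]
with absolute convergence. The functional $E_N$ is continuous on $L^2$. It is therefore enough to bound $E_N(f_S)$ uniformly over finite sets $S$, where $f_S=\sum_{(i,j)\in S}g_{ij}$.

For $t>0$, put
\[
t_i=t\,b_i^\tau,\qquad p_{ij}=\min\big\{1,(t_i2^{-j})^{1/\tau}\big\}.
\]
Let $X_{ij}\in\{0,1\}$ be independent with $\EE X_{ij}=p_{ij}$, and define
\[
\Psi=\sum_{(i,j)\in S}\frac{X_{ij}}{p_{ij}}\,g_{ij},\qquad \nu=3\sum_{(i,j)\in S}2^jX_{ij}.
\]
Then $\Psi\in\Sigma_\nu$ and $\EE\Psi=f_S$. Let $\delta=r-\frac12>0$. We have $\delta=\frac1\tau-1=2r-\frac1\tau$, and $\sum_{2^j>x}2^{-j\delta}\le Cx^{-\delta}$ for all $x>0$. The expected number of nodes thus satisfies
\[
\EE\nu\le3\sum_i\Big(\sum_{2^j\le t_i}2^j+t_i^{1/\tau}\sum_{2^j>t_i}2^{-j\delta}\Big)\le C_1\sum_it_i=C_1t .
\]
By independence, and because $2-2r\tau=\tau$,
\begin{align*}
\EE\|\Psi-f_S\|^2&=\sum_{(i,j)\in S}\Big(\frac1{p_{ij}}-1\Big)\|g_{ij}\|^2\le16\sum_ib_i^2\,t_i^{-1/\tau}\sum_{2^j>t_i}2^{-j\delta}\\
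&\le C_2\sum_ib_i^2\,t_i^{-2r}=C_2t^{-2r}.
\end{align*}
Here $C_1$ and $C_2$ depend only on $r$. Choose $t=(N+1)/(3C_1)$. By Markov's inequality, each of the events $\nu\ge N+1$ and $\|\Psi-f_S\|^2\ge3C_2t^{-2r}$ has probability at most $1/3$. An outcome outside both shows that $E_N(f_S)\le C_r(N+1)^{-r}$.
\end{proof}

\section{Neural networks with general activation functions}\label{sec:general}

\subsection{A necessary and sufficient condition}

Proposition~\ref{prop:sum} holds for every $\sigma\in L^2$. We now use it to reduce \eqref{eq:main} to a single target, such as the Gaussian.

\begin{theorem}\label{thm:test}
Let $\sigma\in L^2(\RR^d)$ and $s>d/2$, and let $G$ be a real Schwartz function with $\int G\ne0$. Then \eqref{eq:main} holds on $\cB^s$ if and only if $E_N(G)=O(N^{-s/d})$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:schwartz}. For sufficiency, we perturb the wavelet basis, as in \cite{KP1}. Assume that $\int G=1$, and put $G_n=n^dG(n\,\cdot)$. Then $G_n*\varphi^e\to\varphi^e$ in $\cS$. For fixed $n$, the integral $\int\varphi^e(y)G_n(\cdot-y)\,dy$ is a limit in $\cS$ of finite Riemann sums. Hence there are finite linear combinations $g^e$ of dilates and translates of $G$ with $\|\varphi^e-g^e\|_*\le1/2$. Since $G\in\cA^r$, also $g^e\in\cA^r$. For $\lambda=(e,k,m)$, put $g_\lambda=U_{2^k,-m}g^e$. By invariance and Lemma~\ref{lem:schwartz},
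\[
\|g_\lambda\|_{\cA^r}\le C,\qquad\|\varphi_\lambda-g_\lambda\|_{\cB^s}\le\tfrac12 .
\]
Starting from $f_0=f\in\cB^s$, define
\[
F_i=\sum_\lambda\langle f_i,\varphi_\lambda\rangle g_\lambda,\qquad f_{i+1}=f_i-F_i=\sum_\lambda\langle f_i,\varphi_\lambda\rangle(\varphi_\lambda-g_\lambda).
\]
Since $\tau<1$, these series converge absolutely in $L^2$, and $\|\cdot\|_{\cB^s}^\tau$ is countably subadditive. Thus $\|f_i\|\le\|f_i\|_{\cB^s}\le2^{-i}\|f\|_{\cB^s}$, and $f=\sum_iF_i$. Proposition~\ref{prop:sum} gives $\|F_i\|_{\cA^r}\le C2^{-i}\|f\|_{\cB^s}$, and a second application gives $\|f\|_{\cA^r}\le C\|f\|_{\cB^s}$.
\end{proof}

\subsection{Radial activation functions}

If $\sigma$ is radial, we can build $G$ from concentric dilates. The problem then becomes one-dimensional.

\begin{theorem}\label{thm:radial}
Let $\sigma(x)=\varrho(|x|)$ be a compactly supported $L^2$ function that is $C^\infty$ near the origin and has $\int\sigma\ne0$. Define $g\in L^2(\RR)$ by $g(y)=e^{dy/2}\varrho(e^y)$. If $a_j^*(g)=O(j^{-s/d})$, then \eqref{eq:main} holds.

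In particular, for $\kappa\ge0$ and $\sigma(x)=(1-|x|^2)^\kappa\,\mathbf 1_{\{|x|<1\}}$, the estimate \eqref{eq:main} holds for all $0<s\le d(\kappa+1)$. For $\kappa=0$, it holds if and only if $s\le d$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $s>d/2$. The map $Ph(x)=|x|^{-d/2}h(\log|x|)$ is a constant multiple of an isometry from $L^2(\RR)$ into $L^2(\RR^d)$. It sends $g(\cdot-y)$ to $e^{-dy/2}\sigma(e^{-y}\,\cdot)$. Take a nonzero $u\ge0$ in $C_c^\infty(-1,1)$, and set
\[
G=P(g*u)=\int u(y)\,e^{-dy/2}\sigma(e^{-y}\,\cdot)\,dy .
\]
The first expression shows that $G$ is smooth away from the origin. The second shows that $G$ is smooth near the origin, has compact support, and has nonzero integral. Proposition~\ref{prop:lattice}, applied to $g$ in dimension one with the exponent $s/d$, gives $E_N(G)=O(N^{-s/d})$. Theorem~\ref{thm:test} now yields \eqref{eq:main}.

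For the stated activation, the substitution $t=e^{2y}$ gives a beta integral, and by Stirling's formula
\[
\wh g(\omega)=\frac{\Gamma(\kappa+1)\,\Gamma(d/4-\pi i\omega)}{2\,\Gamma(d/4+\kappa+1-\pi i\omega)}=O\big((1+|\omega|)^{-\kappa-1}\big).
\]
Hence $a_j^*(g)=O(j^{-\kappa-1})$.

Finally, let $\kappa=0$ and $f(x)=e^{-|x|^2}$. On $[1,2]\times[0,1]^{d-1}$ we have $\partial_1f\le-c<0$. Given $\Psi\in\Sigma_N$, each unit segment in this cube parallel to $e_1$ splits into at most $2N+1$ intervals on which $\Psi$ is constant. If their lengths are $\ell_i$, the squared error on the segment is at least $c^2\sum_i\ell_i^3/12\ge c^2(2N+1)^{-2}/12$. Thus $E_N(f)\ge c/N$, and \eqref{eq:main} fails for $s>d$.
\end{proof}

\subsection{Sharpness}

The following lower bounds allow arbitrary weights, scales and biases. The activation $\sigma_0$ is modeled on the polyharmonic B-splines of Rabut \cite{Rabut}.

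\begin{theorem}\label{thm:sharp}
Let $s>d/2$. There is $\sigma_0\in L^1\cap L^2$ that satisfies {\rm(H1)}, {\rm(H2)} for every exponent, and {\rm(H3)} for this $s$, such that:
\begin{itemize}
\item[\rm(i)] $\liminf_{N\to\infty}N^{s/d}E_N(f;\sigma_0)>0$ for every nonzero real $f\in\cS$;
\item[\rm(ii)] for every $t>0$, we have $\sup\{E_N(f;\sigma_0):\|f\|_{\cB^t}\le1\}\ge c_tN^{-t/d}$ for all $N\in\NN$.
\end{itemize}
Moreover, if $d\ge2$ and $d/2<s'<s$, then there is $\sigma_1\in L^1\cap L^2$ that satisfies {\rm(H1)}, {\rm(H2)} for $s'$ and {\rm(H3)} for $s$, and for which \eqref{eq:main} fails at $s$.
\end{theorem}

\begin{proof}
Fix an integer $k>s/2$, and set
\[
\wh\sigma_0(\xi)=|\xi|^{-s}\,T(\xi),\qquad T(\xi)=\Big(\sum_{l=1}^d\sin^2\pi\xi_l\Big)^k=\sum_{j=1}^J\beta_je^{-2\pi ix_j\cdot\xi}.
\]
The function $\wh\sigma_0$ is real, even, smooth away from $0$, positive for $0<|\xi|<1$, and $O((1+|\xi|)^{-s})$. By scaling, the Littlewood--Paley piece of $\sigma_0$ at frequency $2^n$ has $L^1$ norm $O(2^{n(2k-s)})$ for $n\le0$. For $n>0$ its norm is $O(2^{-ns})$, since multiplication by $T$ is a finite combination of translations. Thus $\sigma_0\in L^1\cap L^2$, and it satisfies the stated hypotheses.

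Let $D$ be the Fourier multiplier with symbol $|\xi|^s$. For real $u\in C_c^\infty$, Plancherel's theorem gives
\begin{equation}\label{eq:points}
\langle\sigma_0(\gamma\,\cdot+\theta),Du\rangle=|\gamma|^{s-d}\sum_{j=1}^J\beta_j\,u\big((x_j-\theta)/\gamma\big).
\end{equation}
Fix $u\ge0$ in $C_c^\infty((0,1)^d)$ with $\int u=1$, and put $v=Du$. For $h>0$ and $m\in\ZZ^d$, let
\[
v_{h,m}=h^{-d/2}v(\cdot/h-m)=h^{s-d/2}D\big[u(\cdot/h-m)\big].
\]
Since $\sum_l|\wh v(\xi+l)|^2$ is bounded, the family $(v_{h,m})_m$ satisfies Bessel's inequality with a constant independent of $h$. The functions $u(\cdot/h-m)$ have disjoint supports. By \eqref{eq:points}, a network with $N$ nodes is therefore orthogonal to all but at most $JN$ of the $v_{h,m}$. Consequently, for all $f\in L^2$ and $h>0$,
\begin{equation}\label{eq:lower}
E_N(f;\sigma_0)^2\ge c\inf_{\#I\le JN}\ \sum_{m\notin I}|\langle f,v_{h,m}\rangle|^2 .
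\end{equation}

\textbf{(i).} The function $Df$ is real, continuous and nonzero, so $|Df|\ge c_0>0$ on some cube. For $h=c_1N^{-1/d}$ with $c_1$ small, this cube contains at least $2JN$ of the cubes $h(m+Q)$. For each of these, $|\langle f,v_{h,m}\rangle|\ge c_0h^{s+d/2}$. By \eqref{eq:lower}, $E_N(f;\sigma_0)^2\ge cNh^{2s+d}\ge cN^{-2s/d}$.

\smallskip
\textbf{(ii).} Fix $\lambda$ with $\langle\varphi_\lambda,v\rangle\ne0$, and let $f=\sum_{j=1}^{2JN}\varphi_\lambda(\cdot-jLe_1)$, where $L$ is a large power of two. The summands are distinct basis elements, so $\|f\|_{\cB^t}=(2JN)^{t/d+1/2}$. For $1\le j\le2JN$, we have $\langle f,v_{1,jLe_1}\rangle\to\langle\varphi_\lambda,v\rangle$ as $L\to\infty$. For large $L$, \eqref{eq:lower} gives $E_N(f;\sigma_0)\ge cN^{1/2}$, which proves (ii).

\smallskip
\textbf{The activation $\sigma_1$.} Choose a non-integer $a>0$ with $s'/d<a+1/2<s/d$, and set
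\[
Z(\xi)=(|\xi_1|/|\xi|)^a,\qquad Y=(1+Z)^{-1},\qquad\wh\sigma_1=Y\wh\sigma_0 .
\]
Since $1/2\le Y\le1$, conditions (H1) and (H3) persist. Let $\eta\in\cS_0$ and write $\xi=(\xi_1,\xi')$. On $\operatorname{supp}\wh\eta$ we have $|\partial_{\xi_1}^l\partial_{\xi'}^\mu(Y-1)|\le C_{l,\mu}|\xi_1|^{a-l}$. Split $(Y-1)\wh\eta$ smoothly into pieces on which $|\xi_1|\approx2^{-j}$, $j\ge j_0$. For every $L$, the inverse Fourier transform of the $j$-th piece is bounded by
\[
C_L2^{-j(1+a)}\big(1+2^{-j}|x_1|+|x'|\big)^{-L},
\]
so its $W^p$ quasi-norm is $O(2^{-j(1+a-1/p)})$. Hence $Y\wh\eta$ is the Fourier transform of a function in $W^p$ whenever $1\le1/p<1+a$. Replacing $\eta$ by $\eta*\sigma_0\in\cS_0$ proves (H2) for $s'$. The case $p=1$ and the homogeneity of $Y$ show that $Y$ increases the $L^1$ norms of the Littlewood--Paley pieces of $\sigma_0$ by at most a fixed factor. Thus $\sigma_1\in L^1$.

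Let $\wh f=\chi\wh v$, where $\chi\in C_c^\infty(\RR^d\setminus\{0\})$ is even, nonnegative, and positive at a point with $\xi_1=0$ and $\wh v(\xi)\ne0$. Such a point exists because $d\ge2$ and $\wh u(0)=1$. Define $f_1$ by $\wh f_1=(1+Z)\wh f$. The multiplier $Y$ commutes with every $U_{\gamma,\theta}$, so $E_N(f;\sigma_1)\ge\frac12E_N(f_1;\sigma_0)$. For every $L$,
\[
\langle f_1,v_{1,ne_1}\rangle=\int_\RR|\xi_1|^a\,b(\xi_1)\,e^{2\pi in\xi_1}d\xi_1+O(n^{-L}),\qquad b(\xi_1)=\int|\xi|^{-a}\chi|\wh v|^2d\xi' .
\]
Here $b\in C_c^\infty(\RR)$ and $b(0)>0$. By the Fourier transform of $|\xi_1|^a$, the integral is asymptotic to $-2\Gamma(1+a)\sin(\pi a/2)\,b(0)(2\pi n)^{-1-a}$ as $n\to\infty$. Using the indices $JN<n\le3JN$ in \eqref{eq:lower}, we obtain $E_N(f;\sigma_1)\ge cN^{-a-1/2}$ for large $N$. Since $f\in\cS\subset\cB^s$ and $a+1/2<s/d$, the estimate \eqref{eq:main} fails.
\end{proof}

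The activation $\sigma_0$ satisfies the tail condition of Example~\ref{ex:sobolev} with $t=s-d/2$. The range $s\le t+d/2$ obtained from that condition is therefore also optimal.

\section{Conclusion}\label{sec:conc}

We have shown that networks of dilates and translates attain the wavelet rate $N^{-s/d}$ under sparsity conditions on the activation in space and frequency, with no differentiability assumption. For $s>d/2$, the validity of this rate on the whole Besov space is decided by a single Gaussian. These results give higher-order rates for the activations of \cite{HLL} and \cite{SCC}, and for radial quadratic ReLU networks.

Several questions remain. Theorem~\ref{thm:sharp} concerns our hypotheses, and we do not know whether $d/2+2$ is the largest order valid for the narrower class \eqref{eq:HLL}. Our constants are not explicit and may grow with $d$. The networks are obtained by a probabilistic argument, and we have not shown that a greedy or gradient-based algorithm finds them.

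\appendix

\section{Proof of the local Wiener lemma}\label{app:wiener}

We prove Lemma~\ref{lem:wiener}. Modulation preserves $W^p$, so we may assume that $\xi_0=0$ and $\wh g(0)=1$. For $n\in\NN$, write $g_n=n^dg(n\,\cdot)$, and similarly for other functions. Grouping the unit cubes into cubes of side $n$ gives
\begin{equation}\label{eq:dilate}
n^{-d}\|g\|_{W^p}^p\le\|g_n\|_{W^p}^p\le\|g\|_{W^p}^p .
\end{equation}
Fix $\chi\in\cS$ with $\wh\chi=1$ on the unit ball, and put $q^{(n)}=\chi-g_n*\chi$. We claim that $q^{(n)}\to0$ in $W^p$. Write $g=g'+g''$, where $g'$ has compact support and $\|g''\|_{W^p}\le\varepsilon$. Then $(\int g')\chi-g'_n*\chi\to0$ in $\cS$. By \eqref{eq:algebra} and \eqref{eq:dilate}, the function $(\int g'')\chi-g''_n*\chi$ has $W^p$ quasi-norm at most $C\varepsilon$ for all $n$. This proves the claim.

Fix $n$ such that $q=q^{(n)}$ satisfies $2^d\|q\|_{W^p}^p<1$, and let $V=\{|\xi|<1/n\}$. If $\operatorname{supp}\wh h\subset V$, then $\wh{h_n}$ is supported in the unit ball, where $\wh{g_n}=1-\wh q$. By \eqref{eq:algebra}, the series
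\[
\widetilde z=h_n+q*h_n+q*q*h_n+\cdots
\]
converges in $W^p$. Taking Fourier transforms shows that $g_n*\widetilde z=h_n$. Thus $h=g*z$ with $z=n^{-d}\widetilde z(\cdot/n)$, and $z\in W^p$ by \eqref{eq:dilate}. \qed

\section{Fourier decay of piecewise affine activation functions}\label{app:polytope}

We start from a standard estimate; compare \cite{BCT}. Let $F$ be a convex polytope of dimension $j$ in $\RR^d$, with surface measure $\mu_F$, and let $P_F$ be the orthogonal projection onto the linear space parallel to $F$. Then
\[
|\wh{\mu_F}(\xi)|\le C\sum_{(v_1,\dots,v_j)}\ \prod_{l=1}^j(1+|v_l\cdot\xi|)^{-1},
\]
where the sum runs over finitely many orthonormal bases of that space. This is trivial if $j=0$ or $|P_F\xi|\le1$. Otherwise, the divergence theorem gives $|\wh{\mu_F}(\xi)|\le|P_F\xi|^{-1}\sum_{F'}|\wh{\mu_{F'}}(\xi)|$, summed over the facets $F'$. If $v_j$ is the unit normal of $F'$ in $F$, then $|P_F\xi|^{-1}\le2(1+|v_j\cdot\xi|)^{-1}$. The estimate follows by induction on $j$.

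For $\sigma$ as in Example~\ref{ex:relu}, each $\partial_l\sigma$ is a finite combination of indicator functions of convex polytopes. Hence $|\wh\sigma|$ is bounded by a constant times a finite sum of rotations of
\[
M(\xi)=(1+|\xi|)^{-1}\prod_{l=1}^d(1+|\xi_l|)^{-1}.
\]
The function $M$ varies by a bounded factor on sets of bounded diameter. Also $M\le H$, where $H(\xi)=|\xi|^{-1}\prod_l|\xi_l|^{-1}$ is homogeneous of degree $-d-1$. With $q=d/(d+1)$, polar coordinates give
\[
\#\{m:a_m(\sigma)>t\}\le C\,|\{H>ct\}|=C't^{-q}\int_{S^{d-1}}H^q .
\]
The integral is finite because $q<1$. Therefore $a_j^*(\sigma)=O(j^{-1-1/d})$.

\end{document}
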